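# Lossless Enforcement of Contraction on Bounded Sets, with a Query Cost Independent of the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a family of discrete-time models can be contracting by construction, with no additional states, and still contain every contracting system. The usual constructions cannot. In each dimension $n\ge2$ we give a smooth contracting map that is not approximated by any model certified through a Lyapunov function with contractible sublevel sets, in the state space or in any latent space. We then construct a family without this defect. Fix a contraction horizon, a ball of initial states, and bounds on the size and the Lipschitz constant of a model's Jacobian. An explicit rule turns every model obeying these bounds, with an equilibrium at the origin and $m$ bounded inputs, into one that is contracting on all states reachable from the ball. Models that already contract globally within the horizon are left unchanged, whatever their metric and whether or not they are invertible. The rule makes at most $q_0^{m+1}$ evaluations of the model and its Jacobian, where $q_0$ is very large but independent of $n$ and $m$. For deterministic black-box procedures, testing contraction needs exponentially many evaluations in $n$, and so does enforcing it on the whole state space with fixed constants. The exponential dependence on $m$ is also necessary.

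## 1 Introduction

A model fitted to data from a stable system need not be stable. One remedy is a *direct parameterization*, in which every value of a free parameter vector gives a stable model. Training is then unconstrained, and the guarantee holds however poorly the optimization goes. The risk is that such a family excludes the system that generated the data.

Existing families obtain stability from a certificate of a prescribed shape. Some use a constant contraction metric [15]. Some use a convex Lyapunov function, possibly after a change of coordinates [12,13]. Others transform a simple stable system by a diffeomorphism [4,10]. For autonomous flows, classical results support this practice: sublevel sets of Lyapunov functions are contractible [18], and asymptotically stable flows are topologically linear under mild conditions [9].

Fan, Yi, Rye, Shi and Manchester [7] address the question of completeness in discrete time, following the continuous-time work [19]. They use an encoder, a Schur stable matrix and a decoder, and relate this class to contracting autonomous maps that are invertible and satisfy a growth condition. Their stated goal is a learned recursion $x_{t+1}=\hat f(x_t)$ that is itself contracting. Three gaps remain between that goal and the Koopman class.

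- The class is stable when the latent state is propagated linearly. Re-encoding the state, which is common in prediction and control [1,8], can destroy this stability.
- The completeness result does not cover non-invertible maps, which arise for example as closed loops under sampled feedback.
- With inputs, exact linear embeddings exist only for a restricted class of plants [17].

The contributions of this paper are as follows.

1. We show that the certificates above are incomplete for a topological reason (Theorem 1). A smooth contracting map, which even has an exact Koopman embedding, stays at a fixed distance from all models certified in these ways. Increasing the latent dimension does not help.

2. We give a rule that makes any smooth base model contracting on the states reachable from a prescribed ball, and does not alter a base model that already contracts within a prescribed horizon (Theorem 2). It allows inputs and needs neither invertibility nor a metric. For fixed derivative bounds, the number of evaluations of the base model is independent of the state dimension. This yields an unconstrained parameterization that approximates every contracting system with bounded first and second derivatives, on bounded sets and uniformly in time (Corollary 1).

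3. We prove lower bounds for deterministic black-box procedures (Theorem 3). They show that enforcing contraction on a bounded set is exponentially cheaper than verifying it. They also show that neither the bounded set nor the exponential dependence on the number of inputs can be dropped.

Theorem 2 concerns what is possible and how the cost scales with dimension. Its constants are far too large for practical use.

Several ingredients are borrowed. Repairing a function through a few queries per value is the idea of a *local filter* in property reconstruction [11,16]. For the Lipschitz property, such filters face lower bounds exponential in the dimension [2,11], and our lower bounds follow a similar pattern of hiding a pair of points. The rescaling $h(\lambda x)/\lambda$ is a standard device of differential topology [14]. Stability under slow parameter variation goes back at least to [6]. To our knowledge, the obstruction in Theorem 1 is new, as is the memoryless scheduling mechanism that combines these ingredients in Theorem 2.

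*Notation.* The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. We write $\langle x\rangle=1+|x|$, $B_R=\{x:|x|\le R\}$ and $\operatorname{sat}(y)=\min\{1,\max\{0,y\}\}$. The first coordinate vector is $e_1$, and $Dh$ is the Jacobian of $h$ with respect to all its arguments.

## 2 Preliminaries

Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in U, \tag{1}$$
where $U$ is the closed unit ball of $\mathbb R^m$. The autonomous case is $m=0$. The state reached from $x$ after $k$ steps under the input sequence $u$ is denoted by $f^k(x;u)$.

**Definition 1.** The system (1) is *contracting* on a forward invariant set $\mathcal X$, with constants $C\ge1$ and $\rho\in(0,1)$, if
$$|f^k(x;u)-f^k(x';u)|\le C\rho^k|x-x'|$$
for all $x,x'\in\mathcal X$, all $k\ge0$ and all input sequences in $U$.

A uniformly bounded contraction metric on $\mathbb R^n$, as used in [7], implies this property.

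We use three standard facts.

**Degree** [5, Ch. 1]. Let $\Omega\subset\mathbb R^n$ be open and bounded, let $g$ be continuous on $\overline\Omega$, and let $y\notin g(\partial\Omega)$. The Brouwer degree $\deg(g,\Omega,y)$ depends only on the homotopy class of $g:\partial\Omega\to\mathbb R^n\setminus\{y\}$. It is $0$ for a constant map, and $1$ for a translation with $y\in g(\Omega)$.

**Poincaré–Miranda theorem.** A continuous map from an $n$-dimensional box to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces normal to the $i$th axis.

**Spherical caps** [3, Lemma 2.2]. If $v$ is uniform on the unit sphere of $\mathbb R^k$ and $|a|\le1$, then $\mathbb P(a^\top v>\varepsilon)\le e^{-k\varepsilon^2/2}$ for $0\le\varepsilon<1$.

## 3 Motivations and Problem Set

Fix $L\ge2$, $\Lambda\ge1$ and an integer $K\ge1$. The *base models* form the set
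$$\mathcal S=\{h\in C^1(\mathbb R^n\times\mathbb R^m,\mathbb R^n):\ h(0,0)=0,\ \|Dh\|\le L,\ Dh\text{ is }\Lambda\text{-Lipschitz}\}.$$
These bounds may be crude, and they impose no stability. Let
$$\mathcal C_K=\{h\in\mathcal S:\ h^K(\cdot\,;u)\text{ is }\tfrac14\text{-Lipschitz on }\mathbb R^n\text{ for all }u\in U^K\}.$$
Every element of $\mathcal C_K$ is contracting on $\mathbb R^n$. Conversely, every element of $\mathcal S$ that is contracting on $\mathbb R^n$ lies in $\mathcal C_K$ for all large $K$. A contracting system has an equilibrium for $u=0$, so the condition $h(0,0)=0$ only fixes the origin.

**Problem.** Given $R\ge1$, find a rule that assigns to each $h\in\mathcal S$ a model $\hat h:\mathbb R^n\times U\to\mathbb R^n$ with the following properties.

- **P1 (Soundness).** For every $h\in\mathcal S$, the model $\hat h$ is contracting on the states reachable from $B_R$.
- **P2 (Losslessness).** If $h\in\mathcal C_K$, then $\hat h=h$.
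- **P3 (Computability).** The value $\hat h(x,u)$ depends continuously on $(h,x,u)$ and is obtained from boundedly many evaluations of $h$ and $Dh$.

Composing such a rule with a network gives a direct parameterization. The state of $\hat h$ must be $x$ alone. This matters when the model serves as a static policy, or is restarted from measured states.

## 4 Limits of Existing Stable Model Classes

In this section $m=0$.

### 4.1 Re-encoded Koopman models

A stable Koopman model [7] consists of a Schur stable matrix $A$, an encoder $\phi$, and a left inverse $\phi^{\tt L}$ of $\phi$. Its latent state $A^t\phi(x_0)$ always converges. The re-encoded recursion is
$$x_{t+1}=\phi^{\tt L}(A\phi(x_t)). \tag{2}$$
This recursion carries no stability guarantee. For an arbitrary map $f$, take
$$\phi(x)=\begin{bmatrix}x\\ f(x)\end{bmatrix},\qquad A=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad \phi^{\tt L}=\begin{bmatrix}I&0\end{bmatrix}.$$
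Then (2) reads $x_{t+1}=f(x_t)$. The attractivity argument in [7, Sec. 4.3] therefore applies to latent propagation only.

The natural repair is to certify the entire latent loop, including the re-encoding. The next definition covers this and the other certificates mentioned in Section 1.

**Definition 2.** A map $g:\mathbb R^n\to\mathbb R^n$ has a *contractible certificate* if there are a topological space $Z$ and continuous maps $E:\mathbb R^n\to Z$, $\psi:Z\to\mathbb R^n$ and $W:Z\to\mathbb R$ such that:

- $g=\psi\circ E$;
- $W$ has a unique minimizer $z_\star$, and its nonempty sublevel sets $\{W\le c\}$ are contractible;
- $E(\psi(z_\star))=z_\star$, and $W(E(\psi(z)))<W(z)$ for $z\ne z_\star$.

Taking $Z=\mathbb R^n$ and $E=\mathrm{id}$ covers every map with a convex strict Lyapunov function, every contraction in a norm, and all topological conjugates of such maps. Taking $Z=\mathbb R^N$, $E=A\phi$ and $\psi=\phi^{\tt L}$ covers (2) whenever its latent loop contracts in some norm. Neither $N$ nor the complexity of the maps is restricted.

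### 4.2 A topological obstruction

**Theorem 1.** For every $n\ge2$ there is a smooth, compactly supported $f:\mathbb R^n\to\mathbb R^n$ with the following properties.

1. Its fourth iterate is zero. It has an exact stable Koopman embedding and, for every rate $\rho\in(0,1)$, a uniformly bounded contraction metric.
2. Every map $g$ with a contractible certificate satisfies $\sup_{x\in[-30,30]^n}|g(x)-f(x)|\ge\frac14$.

**Proof.** *Construction.* Let $\mathcal Q(c,r)$ be the closed cube with centre $c$ and half-width $r$. Put $c=-20e_1$ and $\mathcal H=\mathcal Q(20e_1,1)$. Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $\mathcal Q(c,7)$ and is supported in $\mathcal Q(c,8)$. Define
$$f_0(x)=\chi(x)(x+40e_1),\qquad \mathcal P=f_0^{-1}(\mathcal H).$$
On $\mathcal P$ we have $\chi\ge19/28$. Hence $\mathcal P$ is a compact subset of $\{x_1<0,\ |x_2|<2\}$. Also $\mathcal P\cap\mathcal Q(c,7)=\mathcal Q(c,1)$.

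Consider the $2n$ walls
$$\Pi_i^\pm=\{y:\ y_i-c_i=\pm3,\ \ |y_j-c_j|\le6\text{ for }j\ne i\}.$$
They lie in the open set $\mathcal O=\mathbb R^n\setminus(\mathcal H\cup\mathcal P)$. Each wall can be contracted to the origin within $\mathcal O$. First shrink it within itself to a point with $|y_2|\ge3$. Then move parallel to $e_1$ to the hyperplane $\{x_1=0\}$, and then within that hyperplane to $0$.

Choose $2n$ disjoint closed balls in the interior of $\mathcal H$, one for each wall. Near the centre of each ball, place an $(n-1)$-cube $\Delta_i^\pm$ and map it onto $\Pi_i^\pm$ by an affine bijection. Extend this map to a smaller concentric ball by first projecting onto $\Delta_i^\pm$. On the remaining shell, use the contraction just described. Extend by zero outside the balls.

After mollification we obtain a smooth $\xi:\mathbb R^n\to\mathcal O$, supported in $\mathcal H$, that is within $\frac14$ of the affine map on each $\Delta_i^\pm$. Set $f=f_0+\xi$.

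*Proof of 1.* The image of $f_0$ lies in $\{x_1\ge0\}$, where $\chi=0$. Thus $f^2(x)=0$ for $x\in\mathcal O$. Since $f(\mathcal H)\subset\mathcal O$ and $f(\mathcal P)\subset\mathcal H$, we get $f^4=0$.

The map $\phi=\operatorname{col}(\mathrm{id},f,f^2,f^3)$ satisfies $\phi\circ f=A\phi$ with $A$ a nilpotent block shift. The metric
$$M=\sum_{k=0}^3\rho^{-2k}(Df^k)^\top Df^k$$
is bounded, dominates $I$, and satisfies $Df^\top(M\circ f)Df\preceq\rho^2M$.

*Proof of 2.* Suppose that $g$ has a contractible certificate and that $|g-f|<\frac14$ on $[-30,30]^n$. Let $Y$ be the union of the sets $g(\Delta_i^\pm)$. It is a compact subset of $g(\mathcal H)$ and lies within $\frac12$ of the walls, so it misses $\mathcal Q(c,2)$. Let $\Omega$ be the component of $\mathbb R^n\setminus Y$ that contains $\mathcal Q(c,2)$.

We claim that $\Omega\subset\mathcal Q(c,4)$. Otherwise some path $p:[0,1]\to\Omega\cap\mathcal Q(c,4)$ runs from $c$ to a face of that cube, say $\{y_i-c_i=4\}$. Consider $g(a)-p(\theta)$ for $(a,\theta)\in\Delta_i^+\times[0,1]$.

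- Its $i$th component is positive at $\theta=0$ and negative at $\theta=1$.
- For $j\ne i$, its $j$th component has opposite signs on the two faces that correspond to $y_j-c_j=\pm6$.

By the Poincaré–Miranda theorem the path meets $Y$, which is impossible. This proves the claim.

On $\overline\Omega$, the map $g$ is within $\frac14$ of the translation by $40e_1$. For $x\in\mathcal H$, the point $x-40e_1$ lies in $\Omega$ at distance at least $1$ from $\partial\Omega$. Therefore
$$\deg(g,\Omega,x)=1\qquad\text{for all }x\in\mathcal H. \tag{3}$$

Put $V=W\circ E$, and let $\bar x$ maximize $V$ on $\mathcal H$. The map $g$ is not constant on $\mathcal H$, so $V(\bar x)>W(z_\star)$. The decrease condition and compactness give
$$\bar c:=\max_{x\in\mathcal H}V(g(x))<V(\bar x).$$
Since $\partial\Omega\subset g(\mathcal H)$, the encoder $E$ maps $\partial\Omega$ into the contractible set $\{W\le\bar c\}$. The decoder $\psi$ maps that set into $\{V\le\bar c\}$, which does not contain $\bar x$. Hence $g|_{\partial\Omega}$ is null-homotopic in $\mathbb R^n\setminus\{\bar x\}$. This contradicts (3). ∎

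**Remark 1.** Theorem 1 shows that the conclusions of [9,18] for flows fail for non-invertible maps, and that the failure survives perturbation. The map $f$ is the closed loop of the linear plant $x_{t+1}=x_t+u_t$ under a smooth feedback, so the obstruction also arises when imitating a stabilizing expert. It does not apply to models that keep extra states, such as a Koopman model that is never re-encoded.

## 5 A Lossless Contracting Model Class

### 5.1 The model class

We connect $h$ to the zero map by a path of models $F_\sigma$ that remains in $\mathcal C_K$ whenever $h\in\mathcal C_K$. At a state $x$ we use the model with $\sigma=s(x)$. The level $s(x)$ is lowered when simulations from $x$ reveal a failure of contraction. Failures are anticipated so far ahead that $s$ can only fall slowly along a trajectory. Since $s$ is bounded, it can then only rarely rise quickly.

Call a constant *universal* if it depends only on $K,L,\Lambda,R$. Define
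$$G=(2L)^K,\qquad \varepsilon_1=\frac1{64G},\qquad p=\frac{\log G}{\varepsilon_1},\qquad \beta(\sigma)=(8G+R)e^{p(\sigma+1)},$$
$$\tau=\frac1{\Lambda G\beta(2)},\qquad S=\log(1+1/\tau),\qquad R'=G\beta(S),\qquad \mathcal I=[-1,S].$$
For $h\in\mathcal S$, $w=(x,u)$ and $\sigma\in\mathcal I$, let
$$F_\sigma(w)=\begin{cases}(1+\sigma)\,Dh(0)\,w,&-1\le\sigma\le0,\\[2pt] h(\lambda w)/\lambda\ \text{ with }\lambda=\tau(e^\sigma-1),&\ \ \,0<\sigma\le S.\end{cases} \tag{4}$$
Thus $F_{-1}=0$ and $F_S=h$.

A *path* is a sequence $x_{i+1}=F_{\sigma_i}(x_i,u_i)$ with data $(\sigma_i,u_i)\in\mathcal I\times U$. It is *frozen* if all $\sigma_i$ are equal.

**Lemma 1.** The family (4) has the following properties.

(a) $F_\sigma\in\mathcal S$, and $\langle F_\sigma(x,u)\rangle\le2L\langle x\rangle$ for $u\in U$. If $h\in\mathcal C_K$, then $F_\sigma\in\mathcal C_K$.

(b) If $\sigma,\sigma'\ge1$, or if $|w|\le G\beta(2)$, then $|F_\sigma(w)-F_{\sigma'}(w)|\le4L|w|\,|\sigma-\sigma'|$.

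(c) For paths of length at most $k$ starting in $B_\varrho$, the endpoint and its Jacobian with respect to $x_0$ are Lipschitz functions of $x_0$ and the data. The Lipschitz constant depends only on $k,\varrho,L,\Lambda$.

**Proof.** For $\sigma\ge0$ we have $DF_\sigma(w)=Dh(\lambda w)$ with $\lambda\le1$. This gives $F_\sigma\in\mathcal S$, which is also clear for $\sigma<0$. The growth bound follows from $|w|\le\langle x\rangle$.

For $\sigma>0$ we have $F_\sigma^K(x;u)=h^K(\lambda x;\lambda u)/\lambda$, and $\lambda U\subset U$. For $\sigma\le0$, the $K$-step Jacobian is $(1+\sigma)^K\partial_xh(0)^K$. These facts complete (a).

For $\sigma>0$, differentiation gives
$$|\partial_\sigma F_\sigma(w)|=(\lambda+\tau)\frac{|Dh(\lambda w)\lambda w-h(\lambda w)|}{\lambda^2}\le(\lambda+\tau)\min\Big\{\frac{2L|w|}{\lambda},\frac{\Lambda|w|^2}{2}\Big\}.$$
If $\sigma\ge1$, then $\lambda\ge\tau$, and the right side is at most $4L|w|$. If $0<\sigma\le1$ and $|w|\le G\beta(2)=1/(\tau\Lambda)$, then $\lambda+\tau\le3\tau$, and it is at most $\frac32|w|$. For $\sigma<0$ the derivative is at most $L|w|$. This proves (b).

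Since $\lambda+\tau\le2$, the maps $F_\sigma(w)$ and $DF_\sigma(w)$ are Lipschitz in $\sigma$ with constants $L|w|+\Lambda|w|^2$ and $L+2\Lambda|w|$. Part (c) now follows from (a) and the chain rule. ∎

Using Lemma 1(c), choose further universal constants in the following order.

**C1.** Choose $r,\varepsilon_2\in(0,1]$ as follows. Take any frozen path of length $K$ from a point of $B_{R'+1}$. Moving its start by at most $r$ and each $\sigma_i$ by at most $2\varepsilon_2$ must change its Jacobian by at most $\frac18$.

**C2.** Put $\Gamma=(2G)^{(S+1)/\varepsilon_2}$. Choose an integer $J\ge1$ with $4^{-J}R'\le r/(4\Gamma)$, and put $H=JK$.

**C3.** Choose $\varepsilon_3>0$ so that, in a frozen path of length $H$ from $B_{R'}$, moving each $\sigma_i$ by at most $2\varepsilon_3$ moves the endpoint by at most $r/(4\Gamma)$.

**C4.** Choose $\eta>0$ with
$$H\eta\le\min\{\varepsilon_1,\varepsilon_2,\varepsilon_3\},\qquad e^{pK\eta}\le\tfrac43,\qquad (2G)^{K\eta/\varepsilon_2}\le\tfrac32.$$
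Put $M=\lceil2(S+2)/\eta\rceil$ and $\ell=(S+2)4^{J+1}L^{H+M}$.

**C5.** Put $N_0=\lceil(S+1)/\varepsilon_3\rceil$. Choose an integer $N_1$ with $G(3/4)^{N_1}\le1/(2\ell)$, and put $T=N_0H+N_1K$.

**C6.** Take $\mu$-nets of $\mathcal I$ and of $U$, and call their product the *grid*. Choose $\mu\in(0,1]$ so small that rounding all data to the grid changes:

- (i) $4^j|F_\sigma^{jK}(x;u)-F_\sigma^{jK}(0;u)|$ by at most $\frac12$, for $x\in B_{R'}$ and $j\in\{1,J\}$;
- (ii) $F_\sigma(x,u)$ by at most $\eta/(2\ell)$, for $x\in B_{R'}$;
- (iii) the endpoint $z$ of a path of length at most $T$ from $0$ by at most $1/(2\ell)$;
- (iv) the Jacobian $\partial_xF_\sigma^K(z;u)$ at such an endpoint by at most $\frac1{24}$, where the path to $z$ is rounded too.

Let $\mathcal Z$ be the finite set of endpoints of grid paths of length at most $T$ from $0$. In the following definition, all maxima over $\sigma$, $u$ and paths use grid data only.

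> **Model class M.** Given $h\in\mathcal S$, define
> $$e(x)=\max_{j\in\{1,J\},\,\sigma,\,u}\ \frac{4^j\,|F_\sigma^{jK}(x;u)-F_\sigma^{jK}(0;u)|}{\langle x\rangle},\qquad b(x)=\operatorname{sat}(2e(x)-2),$$
> $$d(x)=\max_{0\le k\le M}\ \ \max_{\text{paths }x=x_0,\dots,x_k}\Big[(S+2)\,b(x_k)-\frac{k\eta}2\Big],$$
> $$\gamma=\max_{z\in\mathcal Z,\,\sigma,\,u}\|\partial_xF_\sigma^K(z;u)\|,\qquad s_\star=S-\max_{z\in\mathcal Z}d(z)-(S+1)\operatorname{sat}(12\gamma-3),$$
> $$s(x)=\max\big\{-1,\ \min\{s_\star,\ S+1-d(x)\}\big\}.$$
> The model is
> $$\hat h(x,u)=F_{s(x)}(x,u).$$

The function $b$ detects states whose trajectories fail to approach those that start at the origin. The function $d$ anticipates such states. The number $s_\star$ is computed once for each $h$, and is the level at which all trajectories from $B_R$ eventually run. The state space is never gridded.

### 5.2 Stability and losslessness

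**Theorem 2.** There are constants $C$ and $q_0$, depending only on $K,L,\Lambda,R$, such that the following holds for all $n\ge1$, $m\ge0$ and $h\in\mathcal S$.

1. The model $\hat h$ is locally Lipschitz. The set $\mathcal X$ of states that it can reach from $B_R$ lies in $B_{R'}$, and $\hat h$ is contracting on $\mathcal X$ with constants $C$ and $\rho=2^{-1/K}$.
2. If $h\in\mathcal C_K$, then $\hat h=h$ on $\mathbb R^n\times U$.
3. Each value $\hat h(x,u)$ is computed from at most $q_0^{m+1}$ evaluations of $h$ and $Dh$.
4. For every $g\in\mathcal S$,
$$\sup_{B_{R'}\times U}|\hat h-\hat g|\le C\sup_{|w|\le C}\|Dh(w)-Dg(w)\|.$$

**Proof.** We first treat parts 2–4.

If $h\in\mathcal C_K$, then Lemma 1(a) gives $e\le1$ and $\gamma\le\frac14$. Hence $b=d=0$ and $s=s_\star=S$, which is part 2.

The net of $U$ can be chosen with at most $(3/\mu)^m$ points. The net of $\mathcal I$ has universal size, and all paths in the definition have universal length. This gives part 3.

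For $x\in B_{R'}$, all these paths stay in a ball of universal radius. On that ball, $F_\sigma$ and $DF_\sigma$ are Lipschitz functions of $Dh$ in the supremum norm. For $\sigma\ge0$ this follows from $F_\sigma(w)=\int_0^1Dh(\theta\lambda w)w\,d\theta$, and for $\sigma<0$ it is immediate. Maxima do not increase Lipschitz constants, however many terms they have. Together with Lemma 1(c), this gives part 4.

We prove part 1 in four steps.

*Step 1: two properties of the schedule.* Each quotient in $e$ is $2\cdot4^JL^H$-Lipschitz. Hence $d$ and $s$ are $\ell$-Lipschitz. It follows that $\hat h$ is locally Lipschitz, with a universal constant on $B_{R'}\times U$. Note also that $d\ge0$.

We claim that
$$s(\hat h(x,u))\ge s(x)-\eta\qquad\text{for }x\in B_{R'},\ u\in U. \tag{5}$$
Let $(\sigma,u)$ be a grid point. A grid path of length $k<M$ from $F_\sigma(x,u)$ extends to one of length $k+1$ from $x$. Paths of length $M$ contribute nonpositive values to $d$. Thus
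$$d(F_\sigma(x,u))\le d(x)+\eta/2.$$
By C6(ii), the same inequality holds for all $(\sigma,u)\in\mathcal I\times U$ with $\eta$ in place of $\eta/2$. This implies (5).

Next, for $x\in B_{R'}$, $\sigma=s(x)$, $j\in\{1,J\}$ and every input sequence,
$$|F_\sigma^{jK}(x;u)-F_\sigma^{jK}(0;u)|\le2\cdot4^{-j}\langle x\rangle. \tag{6}$$
Indeed, if $b(x)=1$, then $s(x)=-1$ and the left side vanishes. Otherwise $e(x)<\frac32$, and C6(i) applies.

Fix a trajectory of $\hat h$ with $x_0\in B_R$, and put $\sigma_t=s(x_t)$. Call a time interval $[a,a+k]$ *$\varepsilon$-quiet* if $\sigma_{a+k}-\sigma_a\le\varepsilon$. If $k\eta\le\varepsilon$ and (5) applies throughout such an interval, then
$$|\sigma_i-\sigma_a|\le2\varepsilon\qquad\text{for }a\le i\le a+k, \tag{7}$$
because $\sigma_a-k\eta\le\sigma_i\le\sigma_{a+k}+k\eta$. An interval of length $K$ is called a *block*.

*Step 2: boundedness.* We show by induction that
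$$\langle x_a\rangle\le\beta(\sigma_a)\qquad\text{for }a=0,K,2K,\dots \tag{8}$$
This holds at $a=0$. If it holds at $a$, then $\langle x_i\rangle\le G\beta(\sigma_a)\le R'$ on the following block, so (5) applies there.

If the block is not $\varepsilon_1$-quiet, then
$$\beta(\sigma_{a+K})\ge e^{p\varepsilon_1}\beta(\sigma_a)=G\beta(\sigma_a),$$
and (8) holds at $a+K$.

Suppose instead that the block is $\varepsilon_1$-quiet. Let $y_i$ be the frozen path from $x_a$ at level $\sigma_a$, with the same inputs. Lemma 1(b) applies at each point $(x_i,u_i)$ of the block. If $\sigma_a\ge2$, this is because all $\sigma_i\ge1$ by (7). If $\sigma_a<2$, it is because $\langle x_i\rangle\le G\beta(2)$. Consequently
$$|x_{i+1}-y_{i+1}|\le L|x_i-y_i|+8L\varepsilon_1(2L)^{i-a}\langle x_a\rangle.$$
Summing gives $|x_{a+K}-y_{a+K}|\le8\varepsilon_1G\langle x_a\rangle=\frac18\langle x_a\rangle$. By (6) with $j=1$, we also have $\langle y_{a+K}\rangle\le G+\frac12\langle x_a\rangle$. Using $\beta\ge8G$, (5) and C4, we obtain
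$$\langle x_{a+K}\rangle\le G+\tfrac58\beta(\sigma_a)\le\tfrac34\beta(\sigma_a)\le e^{-pK\eta}\beta(\sigma_a)\le\beta(\sigma_{a+K}).$$
This proves (8). Hence $\langle x_t\rangle\le R'$ for all $t$, and (5) and (6) hold along the whole trajectory.

*Step 3: the schedule becomes constant.* If $s_\star\le-1$, then $\hat h=0$ and the proof is complete. Assume $s_\star>-1$, so that $\gamma<\frac13$. Since $\frac13+\frac1{24}+\frac18=\frac12$, conditions C6(iv) and C1 give the following.

$(*)$ Let $z\in B_{R'+1}$ be the endpoint of any path of length at most $T$ from $0$. For any $K$ inputs, and any $K$ levels within $2\varepsilon_2$ of a common value in $\mathcal I$, the resulting $K$-step map is $\frac12$-Lipschitz on the ball of radius $r$ about $z$.

Fix $t\ge T$. Consider the $N_0$ consecutive intervals of length $H$ that start at time $t-T$. One of them, say $[a,a+H]$, is $\varepsilon_3$-quiet, since otherwise $\sigma$ would rise by more than $S+1$.

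Let $z_i$, for $a\le i\le t$, be the path with $z_a=0$ that has the same data $(\sigma_i,u_i)$ as the trajectory. Compare both with the corresponding frozen paths at level $\sigma_a$. By (6) with $j=J$, together with (7), C2 and C3,
$$|x_{a+H}-z_{a+H}|\le r/\Gamma.$$

Among the first $j$ blocks after time $a+H$, let $\nu_j$ be the number that are not $\varepsilon_2$-quiet. Each of these raises $\sigma$ by more than $\varepsilon_2$, and every other block lowers it by at most $K\eta$. Therefore $\nu_j\varepsilon_2\le S+1+jK\eta$.

Every block multiplies $|x_i-z_i|$ by at most $G$. A quiet block that starts with $|x_i-z_i|\le r$ multiplies it by at most $\frac12$, by $(*)$ and (7). Induction on $j$, using C2 and C4, gives
$$|x_{a+H+jK}-z_{a+H+jK}|\le\frac r\Gamma\,2^{-j}(2G)^{\nu_j}\le r\,(3/4)^j$$
as long as $a+H+jK\le t$. The last bound keeps the distance at most $r$, as the induction requires.

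At least $N_1$ blocks fit before time $t$. By C5, $|x_t-z_t|\le1/(2\ell)$. By C6(iii), $x_t$ is then within $1/\ell$ of $\mathcal Z$. Thus $d(x_t)\le1+\max_{\mathcal Z}d$, which gives $S+1-d(x_t)\ge s_\star$. We conclude that
$$\sigma_t=s_\star\qquad\text{for all }t\ge T. \tag{9}$$

*Step 4: contraction.* Take two trajectories $x_t,x_t'$ that start in $\mathcal X$ and have a common input. Each is the tail of a trajectory from $B_R$, so both satisfy (9).

For $t\ge T+H$, let $z=F_{s_\star}^H(0;u_{t-H},\dots,u_{t-1})$. By (6) and C2, both $x_t$ and $x_t'$ lie within $r$ of $z$. Property $(*)$ gives
$$|x_{t+K}-x'_{t+K}|\le\tfrac12|x_t-x'_t|.$$
The first $T+H$ steps, and any incomplete block, expand distances by at most a universal factor, by Step 1. This proves part 1. ∎

**Remark 2.** Contraction is obtained in the sense of Definition 1, and no metric is produced. The constants $C$ and $q_0$ given by the proof are iterated exponentials in $K$.

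**Remark 3.** The map of Theorem 1 belongs to $\mathcal C_4$ for suitable $L$ and $\Lambda$. The class **M** therefore represents it exactly.

### 5.3 Unconstrained parameterization for learning

Let $g_\theta$, with $\theta$ ranging over a Euclidean space, be a family of $C^2$ maps $\mathbb R^{n+m}\to\mathbb R^n$ such that $Dg_\theta(w)$ is continuous in $(\theta,w)$. Suppose that continuous bounds $L_\theta\ge\sup\|Dg_\theta\|$ and $\Lambda_\theta\ge\sup\|D^2g_\theta\|$ are available. For a $\tanh$ network, including a re-encoded Koopman autoencoder built from such networks, these bounds are polynomials in the norms of the weights. Then
$$h_\theta=\frac{g_\theta-g_\theta(0)}{\max\{1,\ L_\theta/L,\ \Lambda_\theta/\Lambda\}}\in\mathcal S.$$

**Corollary 1.** The family $\hat h_\theta$ has the following properties.

1. It depends continuously on $\theta$, uniformly on $B_{R'}\times U$. For every $\theta$, it is contracting on the states reachable from $B_R$.
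2. Let $f\in\mathcal C_K$. Let $x_t$ and $\hat x_t$ be the trajectories of $f$ and $\hat h_\theta$ from the same point of $B_R$, under the same input. Then, with a universal constant $C'$,
$$\sup_{t\ge0}|\hat x_t-x_t|\le C'\sup_{|w|\le C}\|Dh_\theta(w)-Df(w)\|. \tag{10}$$
3. Let $f$ be $C^2$ with bounded first and second derivatives, contracting on $\mathbb R^n$, and such that $f(0,0)=0$. There are $K,L,\Lambda$ for which $f\in\mathcal C_K$ and, for each $R$, the right side of (10) can be made arbitrarily small by taking $g_\theta$ in a sufficiently large space of cubic splines.

**Proof.** Part 1 follows from parts 1 and 4 of Theorem 2.

For part 2, note that $\hat f=f$ and $\hat x_t\in B_{R'}$. Part 4 of Theorem 2 bounds each one-step error $|\hat h_\theta(\hat x_t,u_t)-f(\hat x_t,u_t)|$. After $k$ further steps of $f$, such an error has been multiplied by at most $L^K4^{-\lfloor k/K\rfloor}$. Summing over $k$ gives (10).

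For part 3, let $\chi$ be a smooth, compactly supported function equal to $1$ on the unit ball. Since $f$ grows at most linearly, the maps $\chi(w/\varrho)f(w)$ have first and second derivatives bounded uniformly in $\varrho\ge1$. Use their samples on a uniform mesh as the coefficients of tensor-product cubic B-splines.

The first and second difference quotients of the coefficients provide $L_\theta$ and $\Lambda_\theta$. These are bounded independently of $\varrho$ and of the mesh. Choose $L,\Lambda$ above these bounds and those of $f$. Then choose $K$ with $f\in\mathcal C_K$, and finally take $\varrho>C+1$. As the mesh is refined, the splines converge to $f$ in $C^1$ on $\{|w|\le C\}$. ∎

By (10), a $C^1$ approximation rate achieved within $\mathcal S$ carries over to the contracting family, with the same parameters and with constants independent of the dimensions.

**Remark 4.** Take $m=0$, and let $g$ and $\kappa$ be arbitrary. The plant
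$$x_{t+1}=\hat h(x_t)+g(x_t)\big(u_t-\kappa(x_t)\big)$$
has the closed loop $\hat h$ under the feedback $u=\kappa(x)$. Every control-affine plant with a feedback whose closed loop lies in $\mathcal C_K$ has this form. This gives a model class for the imitation problem of [7] that does not assume feedback linearizability. The guarantee concerns the learned closed loop, not an unknown true plant.

## 6 Lower Bounds

A *$q$-query rule* is a deterministic procedure that computes each value $\hat h(x,u)$ from at most $q$ adaptively chosen evaluations of $(h,Dh)$. It is *lossless* if it satisfies P2. No continuity is assumed.

**Theorem 3.** There are absolute constants $L_0,\Lambda_0$ such that the following holds for $L\ge L_0$, $\Lambda\ge\Lambda_0$ and $K\ge2$.

1. Let $m=0$. A deterministic procedure that distinguishes the elements of $\mathcal C_K$ from the elements of $\mathcal S$ with two equilibria in $B_1$ needs at least $2^n-1$ queries.
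2. Suppose a lossless $q$-query rule satisfies P1 with $R=1$. Then $q\ge2^{m-2}$.
3. Let $m=0$ and $n\ge2$, and fix $C\ge1$ and $\rho\in(0,1)$. Suppose all outputs of a lossless $q$-query rule are contracting on $\mathbb R^n$ with these constants. Then $q\ge ce^{cn}$, where $c>0$ depends only on $C$ and $\rho$.

**Proof.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, is supported in $[0,\frac14)$, and satisfies $|\chi'|\le5$. By comparing volumes, the unit ball of $\mathbb R^k$ contains a $\frac12$-separated set of at least $2^k$ points.

*Proof of 1.* Take such a set in $\mathbb R^n$, and discard the at most one point with $|v|<\frac14$. For each remaining $v$, the map $h_v(x)=\chi(|x-v|)v$ fixes both $0$ and $v$. These maps have disjoint supports. A procedure that accepts $h=0$ must query each of the supports.

*Proof of 2.* Take a $\frac12$-separated set of $N\ge2^m$ points in $U$. For $v$ in this set, define
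$$h_v^\pm(x,u)=\mp\chi(|x\mp e_1|)\,\chi(|u-v|)\,e_1.$$
Each of these systems reaches $0$ in two steps, so it lies in $\mathcal C_K$.

Run the rule on $h_v^+$ at the points $(e_1,v)$ and $(0,v)$. Its queries meet the support of $h_{v'}^-$ for at most $2q$ values of $v'$. The symmetric statement holds for the runs on $h_{v'}^-$ at $(-e_1,v')$ and $(0,v')$.

If $4qN<N^2$, there is a pair $(v,v')$ for which none of these four runs meets the other support. On $h=h_v^++h_{v'}^-$ the rule then receives the same answers. By losslessness,
$$\hat h(e_1,v)=-e_1,\qquad \hat h(-e_1,v')=e_1,\qquad \hat h(0,v)=\hat h(0,v')=0.$$
Under the input $v,v',v,v',\dots$, the trajectories from $e_1$ and $0$ remain at distance $1$. This contradicts P1, so $q\ge N/4$.

*Proof of 3.* Choose $T$ with $C\rho^T<1$, and put $\varrho_t=20^{T+1-t}$. Independently for $t=0,\dots,T$, draw a pair $y_t,y_t'$ uniformly among the pairs on the sphere of radius $\varrho_t$ with $|y_t-y_t'|=1$. Write $v_t=y'_t-y_t$. For $t<T$, define
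$$g_t(x)=\chi\big(|x-y_t|/\varrho_t\big)\,y_{t+1},\qquad g=\sum_{t<T}g_t.$$
Define $g_t'$ and $g'$ in the same way from the points $y_t'$. The summands are $\frac14$-Lipschitz and are supported in disjoint shells. Thus $g,g'\in\mathcal C_K$.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac13]$ and equal to $1$ on $[\frac23,\infty)$. Put
$$h(x)=g(x)+\sum_{t<T}\vartheta\big(v_t^\top(x-y_t)\big)\,\big(g'_t(x)-g_t(x)\big).$$
Since $|g'_t-g_t|\le\frac54$, the first two derivatives of $h$ have absolute bounds. Hence $h\in\mathcal S$ for suitable $L_0$ and $\Lambda_0$.

A query at $x$ can distinguish $h$ from $g$ only if, for some $t$,
$$|x-y_t|\le\varrho_t/3\quad\text{and}\quad v_t^\top(x-y_t)>\tfrac13.$$
The first condition holds for at most one $t$.

Now condition on $y_0,\dots,y_T$. This fixes $g$, and therefore the at most $Tq$ queries that the rule makes on $g$ at the points $y_0,\dots,y_{T-1}$. We have
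$$v_t=-\frac{y_t}{2\varrho_t^2}+v_t^\perp,$$
where $v_t^\perp$ is uniform on a sphere of radius less than $1$ orthogonal to $y_t$. When $|x-y_t|\le\varrho_t/3$, the first term contributes at most $\frac16$ to $v_t^\top(x-y_t)$. By the cap bound, the second term contributes more than $\frac16$ with probability at most
$$\delta=e^{-(n-1)/(8\varrho_0^2)}.$$
The same estimate holds for the runs on $g'$ at the points $y'_t$, by symmetry.

If $2Tq\delta<1$, there is a draw for which none of these runs changes when its map is replaced by $h$. Losslessness then gives $\hat h(y_t)=y_{t+1}$ and $\hat h(y'_t)=y'_{t+1}$ for all $t<T$. These two trajectories are at distance $1$ at times $0$ and $T$, which contradicts $C\rho^T<1$. Therefore $q\ge1/(2T\delta)$. ∎

## 7 Conclusion

Certificates with contractible sublevel sets exclude some contracting maps, at every latent dimension. For models with bounded, Lipschitz Jacobians, contraction on a bounded set can nevertheless be enforced without altering any model that already contracts within a given horizon. The number of model evaluations is independent of the state dimension and exponential in the number of inputs. For deterministic black-box rules, this dependence on the inputs is necessary, as is the restriction to bounded sets when the contraction constants are fixed.

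We have not determined the true dependence on the horizon $K$. In particular, it is open whether autonomous systems admit a rule satisfying P1–P3 whose cost is polynomial in $K$.
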